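# Verifying the Identity of Reversible Stateful Tools without a Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

A tool with internal state answers the same probe differently over time, so a recorded reference cannot simply be replayed. ProbeID therefore verifies such tools only in a reset sandbox, and without a guarantee. We determine how far a guarantee can be extended when the trusted tool and the candidate are deterministic and reversible, meaning that each of $q\ge2$ possible calls permutes at most $n$ hidden states. After a one-time admission of polynomial length, $O(qn^2\log(1/\delta))$ probes verify identity with error $\delta$, with no reset and no margin assumption. Conversely, at error $1/3$ every verifier needs $\Omega(qn^2)$ probes when $q\ge1+\log_2\log_2 n$, and $\Omega(n^2/\log\log n)$ probes for every $q\ge2$. The lower bounds allow adaptive probes and free resets, and they hold against a squatter that corrupts half of all calls in the long run. Along the way we show that a random word of length $O(qn^2\log(n/\delta))$ separates all inequivalent states of a permutation automaton with probability $1-\delta$. The optimal admission length without a reset remains open.

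## 1 Introduction

An agent that selects a tool by its description can be misled by a squatter that copies the description. ProbeID (Chen et al., 2026) counters this by recording the responses of the trusted tool, called the gold, at admission and comparing later candidates with that record. When observations are independent across probes, $O(\gamma^{-2}\log(1/\delta))$ probes refuse a replacement at margin $\gamma$, however large the tool is.

However, independence fails as soon as calls change the server. In the counter experiment of Chen et al., the gold does not even match its own record in a shared session. They recommend probing a reset sandbox and abstaining if none exists, and they note that their theorem does not cover the sandbox either. This leaves open whether a reset is needed and what the probe budget becomes.

Some restriction on the tools is necessary, since a combination lock hides a difference for exponentially many calls (Moore, 1956). We study the class that the counter suggests, in which every call permutes the states. It contains modular counters, toggles, rotating cursors, and stores updated by swaps or modular increments. Within this class a common input sequence never merges two states, so no fixed sequence of calls can act as a reset.

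Our contributions are as follows. All concern deterministic reversible tools with at most $n$ states and $q$ calls.

- **Random probes separate states in nearly quadratic time.** A uniformly random word of length $O(qn^2\log(n/\delta))$ separates all inequivalent pairs of states with probability $1-\delta$ (Theorem 1). This gives sandboxed replay a guarantee.
- **A reset is unnecessary.** After an admission of $O(q^2n^3\log(n/\delta))$ calls, a nonadaptive check of $O(qn^2\log(1/\delta))$ calls works from any unknown state (Theorem 2). The admission record can be public.
- **The check cannot be substantially shortened.** At constant error its budget is optimal up to a constant factor when $q\ge1+\log_2\log_2 n$, and up to $O(\log\log n)$ for each fixed $q\ge2$ (Theorem 3). The bound holds at margin $1/2$, so a budget independent of the tool's size is impossible.

## 2 Related work

**Identity from behavior.** Chen et al. (2026) prove upper and lower bounds for independent probes and treat stateful tools empirically. We keep their separation between admission and later checks, and we study their single-candidate setting, in which a squatter may have replaced the gold.

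**Conformance testing.** For a known reduced $n$-state specification and a reliable reset, complete test suites have total length $O(qn^3)$, and some specifications require that order (Vasilevskii, 1973; Chow, 1978). Hierons and Mousavi (2025) give a recent extension of complete testing. Without a reset, Yannakakis and Lee (1995) construct checking sequences of length $O(qn^4\log n)$, with better bounds in special cases. These tests detect every faulty machine with at most $n$ states, reversible or not. We assume reversibility and allow error $\delta$, and obtain a quadratic budget. The practice of bracketing a test between distinguishing sequences is due to Hennie (1964).

**Learning without a reset.** The closest work is by Rivest and Schapire (1993). They showed that a polynomially long random word identifies the state of a permutation automaton, and used this to learn the automaton with neither a reset nor a teacher. Our admission step follows their idea. Our improvement is in the length of the word. The graph of state pairs has about $n^2$ vertices, and each inequivalent pair is within $n$ steps of a disagreement, so the usual hitting-time estimate gives order $qn^3$. Theorem 1 saves a factor of $n$, up to a logarithm, by combining Moore's partition refinement with a path inequality in the style of Diaconis and Stroock (1991). Theorem 2 also uses a Nash-type argument (Diaconis and Saloff-Coste, 1996).

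**Traversal lower bounds and self-similar groups.** Borodin, Ruzzo and Tompa (1992) prove quadratic lower bounds for universal traversal sequences. Their graph is chosen after the sequence, whereas a bound for randomized verifiers needs one distribution that defeats every sequence. Tompa (1992) gives recursive lower bounds for cycles. Our hard tools are finite levels of the tree actions introduced by Grigorchuk (1984) and generalized by Bartholdi and Šunić (2001). The word-shortening recursion is Grigorchuk's, and Bartholdi and Erschler (2012) use it to bound how many points a word can carry through a marked point. We draw the defining homomorphisms independently at random, which makes the expected shortening nearly fourfold each time the state count doubles.

## 3 Behavioral identity with state

### 3.1 Problem setup

A tool is a deterministic Mealy machine with a finite state set and an alphabet $\Sigma$ of $q\ge2$ calls. In state $x$, the call $a$ returns the canonicalized response $\mathrm{out}(x,a)$ and moves the tool to state $xa$. For a word $w$, we write $xw$ for the final state and $\mathrm{resp}(x,w)$ for the sequence of responses. The tool is *reversible* if $x\mapsto xa$ is a permutation for every $a$. We do not assume that inverse calls are available.

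A word $w$ *separates* $x$ and $y$ if $\mathrm{resp}(x,w)\ne\mathrm{resp}(y,w)$. States that no word separates are *equivalent*. Calls preserve equivalence. In a reversible tool they also preserve inequivalence, because every permutation has finite order. Merging equivalent states therefore gives another reversible tool, the *reduced* tool.

Only reachable states matter, so we take the gold and the candidate to be *connected*, with every state reachable from every other. They are *equivalent* if some state of one is equivalent to some state of the other. In that case every state of either has an equivalent state in the other. A candidate that is not equivalent to the gold is a *squatter*.

**Definition 1 (Verifier).** A verifier knows $\Sigma$ and a bound $n\ge2$. It makes at most $B$ calls to the gold at admission, and later at most $m$ calls to the candidate. It may be randomized and adaptive. It has error $\delta$ if it accepts equivalent candidates and refuses squatters, each with probability at least $1-\delta$, for all connected reversible golds and candidates with at most $n$ states and all starting states.

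Throughout, $0<\delta<1/2$ and $\log$ is natural. A *random word* has independent uniform letters. A *lazy word of $L$ steps* is a random word whose length is binomial with parameters $L$ and $1/2$.

### 3.2 A verifier without a reset

**Admission.** The verifier draws one long random word and uses the response to it as the name of a state. With these names it reconstructs the reduced gold $G$ in a single session. It then computes a word $h$ of length at most $(n-1)^2$ that separates all states of $G$ (Appendix B.1).

**Check.** The verifier sends $h$, a fresh lazy word, and $h$ again. The first copy of $h$ leaves at most one state of $G$ that the candidate could be imitating. The lazy word searches for a disagreement. The last copy exposes a candidate that has fallen out of step without yet showing it, and it removes a factor of $\log n$ from our bound.

> **Algorithm 1. Identity check from an unknown state**
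>
> 1. **Input:** the reduced gold $G$, the word $h$, the bound $n$, the error $\delta$.
> 2. Draw a lazy word $v$ of $L=\lceil16qn^2\log(2/\delta)\rceil$ steps.
> 3. Send $hvh$ to the candidate.
> 4. **Accept** if the responses equal $\mathrm{resp}(x,hvh)$ for some state $x$ of $G$. Otherwise **refuse**.

## 4 Identity guarantee under reversible squatting

The upper bounds rest on how quickly random probes separate states.

**Theorem 1 (Random separation).** *In a reversible tool with $N$ states, connected or not, a random word of length $L$ separates all inequivalent pairs of states with probability at least*
$$1-N^2\exp\!\Big(-\frac{L}{4qN^2}\Big).$$

The proof groups the pairs by their least separating word (Appendix A). There are fewer than $N$ groups, and one call either separates a whole group or maps it injectively into another. The pairs can therefore be routed to a disagreement group by group, as if there were only $N$ of them.

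Apply the theorem to the disjoint union of the gold and a candidate. It follows that, in a reset sandbox, replaying one secret random word of length $\lceil16qn^2\log(4n^2/\delta)\rceil$ and testing exact equality refuses a reversible squatter with probability at least $1-\delta$. The next theorem dispenses with the sandbox.

**Theorem 2 (Probe complexity without a reset).** *Let the gold be connected and reversible with at most $n$ states. An admission of $O(q^2n^3\log(n/\delta))$ calls recovers the reduced gold with probability at least $1-\delta$. Given the reduced gold, Algorithm 1 makes*
$$m\le 2n^2+16qn^2\log(2/\delta)$$
*calls and, from any starting state,*

*(i) always accepts an equivalent candidate, and*

*(ii) refuses any reversible squatter with at most $n$ states with probability at least $1-\delta$.*

*Both phases run in polynomial time and use no reset.*

The proof is in Appendix B. Running both phases at $\delta/2$ gives a verifier of error $\delta$. Part (ii) uses only the freshness of $v$, so the squatter may know the admission record and all earlier checks. For a pool with $k$ squatters, run the check at $\delta/k$.

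**Theorem 3 (Lower bound).** *Let $n\ge32$. Every verifier of error $\delta$ satisfies*
$$\min\{B,m\}\ \ge\ \frac{(1-2\delta)(q-1)\,n^2}{1024}\qquad\text{if }q\ge1+\log_2\log_2 n,$$
*and*
$$\min\{B,m\}\ \ge\ \frac{(1-2\delta)\,n^2}{2048\,\lceil\log_2\log_2 n\rceil}\qquad\text{for every }q\ge2.$$
*This remains true if the verifier may reset either tool to its starting state for free, and need only refuse squatters that disagree with the gold on half of all random calls in the long run. The bounds on $m$ also hold if the verifier is given a description of the gold.*

The hard tool is a path whose edges are opened by secret parities of the calls (Appendix C). At margin $1/2$, the single-candidate gate of Chen et al. needs about $8\log(2/\delta)$ independent probes. With state, Theorems 2 and 3 show that the optimal check budget at error $1/3$ is $\Theta(qn^2)$ whenever $q\ge1+\log_2\log_2 n$, with or without a reset.

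**A shorter admission.** A verifier can avoid reconstructing the gold, at the price of a longer check (Appendix D).

**Proposition 1 (Trade-off).** *For every integer $1\le j\le n$ there is a verifier of error $\delta$ that uses no reset and has*
$$B=O\big(jqn^2\log^2(n/\delta)\big),\qquad m=O\big(j^{-1}qn^3\log^2(n/\delta)\big).$$

At $j=\lceil\sqrt n\rceil$ both phases take $qn^{5/2}$ calls up to logarithms. This verifier must keep its admission record secret.

**Large state spaces.** Suppose that responses lie in a field and that the functions $x\mapsto\mathrm{out}(xu,a)$, over all words $u$ and calls $a$, span a space of dimension $r$. Then Theorem 1 holds with $r(r+1)$ in place of $N^2$ inside the exponential (Appendix A). For example, let the gold and the candidate each hold $K$ registers modulo a prime $p$, with invertible affine updates and affine responses. Their union has $r\le2K+2$. Sandboxed replay then needs only $O(qK^2(K\log p+\log(1/\delta)))$ probes, although each tool may have $p^K$ states.

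## 5 Limitations

The upper bounds require the squatter, as well as the gold, to be reversible and within the state bound. An attacker outside this class can install a combination lock or wait until the check ends. Against such a candidate, acceptance by Algorithm 1 certifies only that the gold could have produced the observed session. Overwriting stores, unbounded counters and noisy responses are not covered. Without a reset, a correct implementation whose state was tampered with counts as equivalent to the gold.

Two quantitative gaps remain. For fixed alphabets the bounds on the check differ by a factor of $\log\log n$. Without a reset, we place the least total cost $B+m$ only between $qn^2$ and $qn^{5/2}$, up to logarithms.

## 6 Conclusion

Deterministic reversible tools can be verified against reversible squatters in a shared session, so abstention is avoidable for this class. The check budget is essentially quadratic in the state bound. In the worst case, neither a sandbox nor a constant margin reduces that order.

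# Appendix

Appendices A and B prove the upper bounds, Appendix C the lower bound, and Appendix D the trade-off. None of the proofs depends on a result of the cited papers.

## A Proof of Theorem 1

Let $\Omega$ be the set of ordered inequivalent pairs of states, and assume it is nonempty. Each call $a$ permutes $\Omega$ by sending $p=(x,y)$ to $pa=(xa,ya)$. Norms and inner products are Euclidean, and $\|\varphi\|_S$ is the norm of the restriction of $\varphi$ to $S$. For $\varphi:\Omega\to\mathbb R$ define
$$(T_a\varphi)(p)=\begin{cases}0&\text{if }a\text{ separates }p,\\ \varphi(pa)&\text{otherwise,}\end{cases}$$
and put
$$T=\frac1q\sum_aT_a,\qquad A=\frac{I+T}{2},\qquad \mathcal E(\varphi)=\sum_a\|\varphi-T_a\varphi\|^2 .$$
Then $(A^L\mathbf 1)(p)$ is the probability that a lazy word of $L$ steps fails to separate $p$.

Reversibility gives $\|T_a\|\le1$, and hence $\|\varphi-T_a\varphi\|^2\le2\langle\varphi,\varphi-T_a\varphi\rangle$. Since also $\|T^*\|\le1$,
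$$\|A^*\varphi\|^2\le\frac{\|\varphi\|^2+\langle\varphi,T\varphi\rangle}{2}\le\|\varphi\|^2-\frac{\mathcal E(\varphi)}{4q}.\tag{A.1}$$

Order words by length, breaking ties lexicographically. Let $w(p)$ be the least word separating $p$. List the distinct values of $w(p)$ as $w_1<\dots<w_\nu$, and let $\Omega_w=\{p:w(p)=w\}$. These sets partition $\Omega$.

**Lemma 1.** *If $w(p)=av$ with $v$ nonempty, then $a$ does not separate $p$ and $w(pa)=v$. Moreover, $|w_i|\le i$ and $\nu\le N-1$. Under the dimension assumption of Section 4, $\nu\le r$.*

*Proof.* By minimality, $a$ does not separate $p$. So $au$ separates $p$ exactly when $u$ separates $pa$. Prefixing $a$ preserves the order of words, which gives $w(pa)=v$. By induction, all nonempty suffixes of $w_i$ occur among $w_1,\dots,w_i$, so $|w_i|\le i$.

Partition the states by their responses to $w_1,\dots,w_i$. A pair in $\Omega_{w_i}$ is separated by $w_i$ and by no earlier word. Each step in $i$ therefore strictly refines the partition, and $\nu\le N-1$.

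Finally, let $f_i(x)$ be the last entry of $\mathrm{resp}(x,w_i)$. On the two states of a pair in $\Omega_{w_i}$, each of $f_1,\dots,f_{i-1}$ takes equal values and $f_i$ does not. The $f_i$ are thus linearly independent, and $\nu\le r$. $\blacksquare$

**Lemma 2.** *Every $\varphi:\Omega\to\mathbb R$ satisfies $\|\varphi\|^2\le\frac12\nu(\nu+1)\,\mathcal E(\varphi)$.*

*Proof.* For a listed word $w=av$, put $e(w)=\|\varphi-T_a\varphi\|_{\Omega_w}$. The sets $\Omega_w$ are disjoint, so $\sum_ie(w_i)^2\le\mathcal E(\varphi)$.

If $v$ is empty, then $T_a\varphi$ vanishes on $\Omega_w$, and $\|\varphi\|_{\Omega_w}=e(w)$. Otherwise, by Lemma 1 and reversibility, $p\mapsto pa$ maps $\Omega_w$ injectively into $\Omega_v$. Hence
$$\|\varphi\|_{\Omega_w}\le e(w)+\|T_a\varphi\|_{\Omega_w}\le e(w)+\|\varphi\|_{\Omega_v}.$$
Iterating over the nonempty suffixes $u$ of $w_i$ and applying Cauchy–Schwarz gives
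$$\|\varphi\|_{\Omega_{w_i}}^2\le\Big(\sum_ue(u)\Big)^2\le|w_i|\,\mathcal E(\varphi)\le i\,\mathcal E(\varphi).$$
Now sum over $i\le\nu$. $\blacksquare$

Lemma 2 and (A.1) give
$$\|A\|=\|A^*\|\le\exp\!\Big(-\frac1{4q\nu(\nu+1)}\Big).\tag{A.2}$$
A lazy word of $L$ steps can be realized as a prefix of a random word of length $L$. The probability that the random word leaves some pair of $\Omega$ unseparated is therefore at most
$$\langle\mathbf 1,A^L\mathbf 1\rangle\le|\Omega|\,\|A\|^L\le N^2\exp\!\Big(-\frac L{4q\nu(\nu+1)}\Big).$$
The bounds on $\nu$ in Lemma 1 prove the theorem and its refinement by dimension. $\blacksquare$

## B Proof of Theorem 2

### B.1 Admission

The gold responds exactly as its reduced tool $G$ does, so we may assume that we interact with $G$. Draw a random word $w$ of length $L_0=\lceil4qn^2\log(n^2/\delta)\rceil$. By Theorem 1, it separates all states of $G$ with probability at least $1-\delta$. Assume that it does.

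Let $w^{-1}$ denote the inverse of the permutation induced by $w$. Define the name of a state $x$ to be $\mathrm{resp}(xw^{-1},w)$. Distinct states have distinct names, and after sending $w$ the verifier has just read the name of the current state.

Call the $q+1$ words $w$ and $aw$, for $a\in\Sigma$, *moves*. Every move reveals the name of the state it reaches. The move $aw$ from $x$ also reveals $\mathrm{out}(x,a)$. The moves generate the same permutation group as the calls, so they act transitively.

Send $w$ once, and then run the following procedure at the current state.

> **Explore$(x)$.** Mark $x$. For each move $g$ whose cycle through $x$ has not yet been recorded, make two laps. In the first, repeat $g$ until the name of $x$ returns, and record the cycle. In the second, go around the cycle again and call Explore at each unmarked state reached.

Each invocation ends at the state where it began. At termination the marked set is closed under all moves, so it contains every state. Every cycle of every move has then been traversed exactly twice. The verifier knows all responses, and it recovers all transitions from $xa=(x\,aw)\,w^{-1}$. The number of calls is at most
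$$\big(2(q+1)n+1\big)(L_0+1)=O\big(q^2n^3\log(n/\delta)\big).$$
The procedure is stopped at this budget in any case.

To construct $h$, start with the empty word. Suppose that $h$ fails to separate two distinct states $x,y$ of $G$. Then $xh\ne yh$ by reversibility, and these states are inequivalent because $G$ is reduced. Append a shortest word separating them. It has length at most $n-1$ by Lemma 1 and can be found by breadth-first search on pairs. Each round strictly refines the partition of the states by their responses to $h$. There are thus at most $n-1$ rounds, and $|h|\le(n-1)^2$.

### B.2 The check

Algorithm 1 makes at most $2(n-1)^2+L$ calls, which is within the stated budget. Part (i) holds because every state of an equivalent candidate is equivalent to a state of $G$.

For part (ii), use the notation of Appendix A on the disjoint union of $G$ and the squatter. This union has at most $2n$ states, so (A.2) gives $\|A^*\|\le\exp(-1/(16qn^2))$. We need one further inequality.

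**Lemma 3.** *If $\varphi\ge0$ and $\sum_p\varphi(p)\le1$, then $\|\varphi\|^2\le1/n+\sqrt{n\,\mathcal E(\varphi)}$.*

*Proof.* Let $p_0$ maximize $\varphi$. Since $\|\varphi\|^2\le\varphi(p_0)$, we may assume $\varphi(p_0)>1/n$. Write $w(p_0)=a_1\cdots a_\ell$, and let $p_i=p_0a_1\cdots a_i$ for $i<\ell$. These pairs are distinct, because by Lemma 1 their least separating words have different lengths.

Put $\varphi_i=\varphi(p_i)$ for $i<\ell$ and $\varphi_\ell=0$. Then
$$\varphi_{i-1}-\varphi_i=(\varphi-T_{a_i}\varphi)(p_{i-1})\qquad(1\le i\le\ell).$$
Let $j$ be the first index with $\varphi_j\le1/n$. Fewer than $n$ pairs have a value above $1/n$, so $j<n$. Summing the first $j$ differences and applying Cauchy–Schwarz gives $\varphi_0-1/n\le\sqrt{n\,\mathcal E(\varphi)}$. $\blacksquare$

Let $y$ be the starting state of the squatter. At most one state $x$ of $G$ has $\mathrm{resp}(x,h)=\mathrm{resp}(y,h)$. If there is none, the squatter is refused. Otherwise put $p=(xh,yh)$, which lies in $\Omega$ because the candidate is a squatter.

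Let $\mu_t=(A^*)^t\mathbf 1_{\{p\}}$. Then $\mu_t(p')$ is the probability that a lazy word of $t$ steps takes $p$ to $p'$ without separating it. Let $F$ be the set of pairs, one state from $G$ and one from the squatter, that $h$ does not separate. Each state of the squatter occurs in at most one such pair, so $|F|\le n$. Consequently
$$\Pr[\text{accept}]=\sum_{p'\in F}\mu_L(p')\le\sqrt n\,\|\mu_L\|.\tag{B.1}$$

We claim that $\|\mu_{t_0}\|^2\le2/n$ at $t_0=4qn^2$. Put $z_t=\|\mu_t\|^2-1/n$, which is nonincreasing by (A.1). If $z_{t_0}\le0$, the claim holds. Otherwise (A.1) and Lemma 3 give, for every $t<t_0$,
$$z_t-z_{t+1}\ge\frac{z_t^2}{4qn},\qquad\text{so}\qquad\frac1{z_{t+1}}-\frac1{z_t}\ge\frac1{4qn}.$$
Thus $z_{t_0}\le4qn/t_0=1/n$, as claimed.

Since $L\ge t_0$, inequality (B.1) now yields
$$\Pr[\text{accept}]\le\sqrt2\,\exp\!\Big(-\frac{L-t_0}{16qn^2}\Big)\le\sqrt2\,e^{1/4}\cdot\frac\delta2<\delta.\qquad\blacksquare$$

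## C A lower bound for every verifier

### C.1 The construction

Fix $s\ge1$ and calls $b_0,b_1,\dots,b_s$. Let $e_1,\dots,e_s$ be the standard basis of $\mathbb F_2^s$, and let $\omega=(\omega_1,\omega_2,\dots)$ be a sequence of nonzero linear functionals on $\mathbb F_2^s$. Define a transition system $P_d(\omega)$ on $\{0,1\}^d$ as follows.

- The call $b_0$ flips the first bit.
- For $i\ge1$, if the state begins with $1^{j-1}0$ for some $j\le d-1$, then $b_i$ adds $\omega_j(e_i)$ to bit $j+1$. Otherwise $b_i$ does nothing.

Every call is an involution, so the system is reversible.

For $d\ge2$, write $\omega'=(\omega_2,\omega_3,\dots)$ and let $i\ge1$. On a state $1x'$, the call $b_i$ acts on $x'$ as it does in $P_{d-1}(\omega')$. On a state $0x'$, it acts on $x'$ as $b_0^{\omega_1(e_i)}$.

Choose $i$ with $\omega_1(e_i)=1$. From $1x'$, the word $b_0b_ib_0$ applies $b_0$ to $x'$. So every call of $P_{d-1}(\omega')$ can be simulated on the states $1x'$. Since $P_1$ is connected, induction shows that $P_d(\omega)$ is connected.

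Now draw the functionals independently. Let $\omega_1$ be a uniformly random coordinate functional, and let each later $\omega_j$ be uniform among the $2^s-1$ nonzero functionals. Say that a word *crosses* $P_d(\omega)$ if, started at $1^d$, it visits $1^{d-1}0$ at some time.

**Lemma 4.** *If $2\le d\le2^s$, every fixed word $u$ crosses $P_d(\omega)$ with probability at most $64|u|/(s4^d)$.*

*Proof.* Write $u=u_0b_0u_1b_0\cdots b_0u_c$, where the blocks $u_i$ are possibly empty words in $b_1,\dots,b_s$. Let $\sigma_i\in\mathbb F_2^s$ record the letter counts of $u_i$ modulo two. With $\kappa=\lfloor c/2\rfloor$, define the derived word
$$u'=u_0\,b_0^{\omega_1(\sigma_1)}\,u_2\,b_0^{\omega_1(\sigma_3)}\,u_4\cdots b_0^{\omega_1(\sigma_{2\kappa-1})}\,u_{2\kappa}.$$
It depends only on $u$ and $\omega_1$.

Run $u$ from $1^d$. The first bit is $1$ during the even blocks and $0$ during the odd blocks. An even block acts on the remaining bits as in $P_{d-1}(\omega')$, and a completed odd block $u_i$ acts on them as $b_0^{\omega_1(\sigma_i)}$. So whenever the first bit is $1$, the remaining bits form a state that $u'$ visits from $1^{d-1}$. The target $1^{d-1}0$ has first bit $1$. Hence, if $u$ crosses $P_d(\omega)$, then $u'$ crosses $P_{d-1}(\omega')$.

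Repeat the derivation with $\omega_2,\dots,\omega_{d-1}$, and let $c_j$ be the number of letters $b_0$ after $j$ derivations. A word that crosses $P_1$ must contain $b_0$. The crossing probability is therefore at most $\mathbb E c_{d-1}$.

For the first derivation, $\Pr[\omega_1(\sigma_i)=1]\le|u_i|/s$, so $\mathbb E c_1\le|u|/s$. For $j\ge2$, the word being derived is independent of $\omega_j$ and has at most $c_{j-1}/2$ completed odd blocks. Each produces a letter $b_0$ with probability at most $2^{s-1}/(2^s-1)$. Thus
$$\mathbb E c_j\le\frac{\mathbb E c_{j-1}}{4(1-2^{-s})}.$$
Finally, $(1-2^{-s})^{d-2}\ge(1-2^{-s})^{2^s}\ge1/4$, and so
$$\mathbb E c_{d-1}\le\frac{|u|}{s}\cdot\frac{4}{4^{d-2}}=\frac{64|u|}{s4^d}.\qquad\blacksquare$$

### C.2 Proof of Theorem 3

Let $Z$ be the one-state tool that always answers $1$. Let $M_\omega$ be the system $P_{d+1}(\omega)$, started at $1^{d+1}$, which answers each call with the last bit of its current state. Under random calls its state is an irreducible doubly stochastic chain. It therefore disagrees with $Z$ on half of all calls in the long run.

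The first $d$ bits of $M_\omega$ evolve as $P_d(\omega)$, and the last bit can change only when they equal $1^{d-1}0$. By Lemma 4, a fixed word $u$ obtains a response $0$ with probability at most $\theta|u|$, where $\theta=64/(s4^d)$.

**Indistinguishability.** Fix the verifier's coins and run it with gold $Z$ and candidate $Z$. Between resets it sends the candidate a list of words of total length at most $m$, and this list is independent of $\omega$. Now replace the candidate by $M_\omega$. The execution is unchanged unless one of these words obtains a $0$, which has probability at most $\theta m$ over $\omega$.

Averaging over the coins, the verifier accepts $M_\omega$ with probability at least $1-\delta-\theta m$. Every $M_\omega$ is a squatter, so this probability is at most $\delta$. Hence $m\ge(1-2\delta)/\theta$. The gold is $Z$ in both executions, so a description of it does not help.

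Replacing the gold by $M_\omega$ and keeping the candidate $Z$ gives $B\ge(1-2\delta)/\theta$ in the same way.

**Alphabets with $q\ge1+\log_2\log_2 n$.** Take $s=q-1$, and choose $d$ with $2^{d+1}\le n<2^{d+2}$. Then $2\le d\le\log_2 n\le2^s$ and $4^d>n^2/16$. So $\theta\le1024/((q-1)n^2)$, which gives the first bound.

**Every alphabet with $q\ge2$.** Take $s=\lceil\log_2\log_2 n\rceil\ge3$. Add to the state of $M_\omega$ a selector $i\in\mathbb Z_{s+1}$, initially $0$. One call increments the selector, a second applies $b_i$, and any further calls leave the state unchanged. The response is still the last of the $d+1$ bits. This tool is connected and reversible, and it answers $0$ in half of its states.

A word in the new calls induces a word in $b_0,\dots,b_s$ that is no longer than it and does not depend on $\omega$. The same $\theta$ therefore applies. Choose $d$ with
$$(s+1)2^{d+1}\le n<(s+1)2^{d+2}.$$
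For $n\ge32$ we have $n\ge8(s+1)$, so $2\le d\le2^s$. Then
$$\theta\le\frac{1024(s+1)^2}{sn^2}\le\frac{2048\,s}{n^2},$$
which gives the second bound. $\blacksquare$

## D Proof of Proposition 1

Draw one secret random word $w$ of length $\lceil16qn^2\log(4n^2/\delta)\rceil$. A *round* sends a fresh lazy word of $t_1=\lceil8qn^2\log(2n)\rceil$ steps, then sends $w$ and records the response to $w$. The admission and the check consist of
$$\alpha=\lceil8j+32\log(2/\delta)\rceil\qquad\text{and}\qquad\beta=\lceil(4n/j)\log(2/\delta)\rceil$$
rounds, respectively. The verifier accepts if some response is recorded in both phases. The stated budgets follow.

**Squatters.** Apply Theorem 1 to the disjoint union of the two tools. With probability at least $1-\delta$, the word $w$ separates every state of the gold from every state of the squatter. No response is then shared.

**Equivalent candidates.** Both tools reduce to the same connected tool $G$, with $n_0\le n$ states. On functions of a single state of $G$, put $(T_a\varphi)(x)=\varphi(xa)$, and define $A$ and $\mathcal E$ from these operators as in Appendix A. Inequality (A.1) holds with the same proof.

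Suppose that $\varphi$ has sum zero. From any $x$ with $\varphi(x)\ne0$, a simple directed path of fewer than $n$ steps reaches a value of the opposite sign. Hence $\varphi(x)^2\le n\,\mathcal E(\varphi)$, and $\|\varphi\|^2\le n^2\mathcal E(\varphi)$.

The operator $A^*$ preserves sums and fixes the uniform law. After $t_1$ lazy steps from any state, the law of the state is therefore within
$$\exp\!\Big(-\frac{t_1}{8qn^2}\Big)\le\frac1{2n}$$
of uniform in Euclidean norm. So in each round, whatever the past, $w$ starts at any given state with probability at least $1/(2n_0)$.

Let $j_0=\lceil jn_0/(2n)\rceil\le j$. While the admission has started $w$ at fewer than $j_0$ distinct states, more than half of the states are unused. The next round then finds a new one with probability at least $1/4$. By the Chernoff bound, the admission ends with fewer than $j_0$ distinct states with probability at most
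$$\Pr[\mathrm{Bin}(\alpha,1/4)\le\alpha/8]\le e^{-\alpha/32}\le\delta/2.$$
Otherwise each round of the check starts $w$ at a recorded state with probability at least $j_0/(2n_0)\ge j/(4n)$, and such a round produces a shared response. All $\beta$ rounds miss with probability at most $e^{-\beta j/(4n)}\le\delta/2$. $\blacksquare$
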